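\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\dgeo}{\delta_{\mathrm{geo}}}

\title{Why $\sqrt{\log d}$? A Short Proof and the Exact Constant\\
for the Inefficiency of Natural Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Idealized natural gradient descent (NGD) travels along a mixture geodesic, whose
Fisher length exceeds the Fisher--Rao distance by a factor $R\ge1$. Sharon and
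Kuhnle proved that the worst case $R^\ast$ is $\Theta(\sqrt{\log n})$ for
products of $n$ identical scale families and for $n\times n$ Gaussian
covariances. We give a short proof in which the upper and lower bounds come from
the same identity: in logarithmic coordinates, the mixture geodesic is a
polygonal path smoothed by logistic noise. Smoothing cannot lengthen the path,
and its relative effect disappears for long moves. Neither step loses a constant,
so the proof determines the worst case in every dimension:
$R^\ast$ is the Euclidean norm of the first $n$ terms of
$a_1,a_1,a_2,a_2,\dots$, where $a_j=\sqrt j-\sqrt{j-1}$. In particular,
$(R^\ast)^2=\frac12\log n+O(1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Natural gradient descent (NGD) takes the steepest direction in the Fisher metric
\citep{amari1998}, but steepest directions need not add up to a shortest path. On
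an exponential family, the natural gradient flow of the forward
Kullback--Leibler objective traces the mixture geodesic $\gamma^{(m)}$, a
straight segment in expectation coordinates \citep{fujiwara1995}.
\citet{sharon2026} measure the resulting detour by
\[
R(p,q)=\frac{L(\gamma^{(m)})}{\dgeo(p,q)},
\]
the Fisher length of that segment over the Fisher--Rao distance from $p$ to $q$.
Their headline result (Theorem~3.8, stated in full as Theorem~E.9) is that the
supremum $R^\ast$ of this ratio is $\Theta(\sqrt{\log n})$, both on a product of
$n$ identical scale families and on $n\times n$ covariance matrices.

\paragraph{Where does $\sqrt{\log n}$ come from?}
We reprove their theorem in three steps.
\begin{itemize}
\item[(1)] \emph{An identity.} In logarithmic coordinates and logistic time, the
velocity of $\gamma^{(m)}$ is an average of time shifts of the velocity of a
polygonal path.
\item[(2)] \emph{Removing the average.} Averaging does not increase length
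(Jensen), and it has no effect on $R$ in the limit of long moves (Fatou). The two
paths therefore have the same worst-case ratio.
\item[(3)] \emph{Cauchy--Schwarz.} The length of the polygon is linear in the
sorted displacements, with coefficients $a_j=\sqrt j-\sqrt{j-1}$. The worst-case
ratio is the norm of the coefficient vector, and $a_j^2\approx1/(4j)$ gives a
harmonic sum.
\end{itemize}

\paragraph{What is simplified.}
The proof of \citet[Appendix~E]{sharon2026}, the only earlier one we know of,
treats the two bounds separately. Its upper bound reduces to one sign, separates
small from large coordinates, and cuts the time axis into a head, a middle and a
tail. These pieces are controlled by per-coordinate envelopes, an energy identity
and a weighted Hardy bound. Its lower bound uses dyadic blocks of coordinates and
matching time windows. The present proof needs none of these devices. It also
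gives more: the earlier bounds place the leading constant between about $0.20$
and $1.58$, whereas we find $R^\ast$ exactly for each $n$, with leading constant
$1/\sqrt2$.

\medskip
Our contributions are the reduction to a polygonal path
(Lemma~\ref{lem:reduction}) and the exact worst case (Theorem~\ref{thm:main}).
Appendix~\ref{apx:proof} contains the whole proof.

\section{Setup and Scope}
\label{sec:setup}

We recall the families (Section~\ref{sec:families}) and the ratio
(Section~\ref{sec:ratio}). Throughout, $\|\cdot\|$ is the Euclidean norm and
logarithms are natural.

\subsection{Scale products and Gaussian covariances}
\label{sec:families}

\begin{definition}[Scale product]
Fix $\kappa>0$. The product $M_n$ of $n$ identical scale families has expectation
coordinates $\eta\in(0,\infty)^n$ and Fisher metric
$\kappa\sum_i d\eta_i^2/\eta_i^2$.
\end{definition}

\begin{definition}[Covariance manifold]
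$\SPD(n)$ is the family of Gaussians $N(0,\Sigma)$ on $\R^n$. Its expectation
coordinate is the positive definite matrix $\Sigma$, and its Fisher metric is
$g_\Sigma(A,A)=\frac12\operatorname{tr}(\Sigma^{-1}A\Sigma^{-1}A)$.
\end{definition}

\subsection{The Fisher inefficiency ratio}
\label{sec:ratio}

\begin{definition}[Inefficiency ratio]
Let $p\ne q$ in $M$ have expectation coordinates $\eta^p,\eta^q$. Their
$m$-geodesic $\gamma^{(m)}$ is the segment $(1-s)\eta^p+s\eta^q$, $0\le s\le1$.
Writing $L$ for Riemannian length and $\dgeo$ for Riemannian distance, set
\[
R(p,q)=\frac{L(\gamma^{(m)})}{\dgeo(p,q)},\qquad
R^\ast(M)=\sup_{p\ne q}R(p,q).
\]
\end{definition}

\paragraph{Scope.}
We prove the rate theorem, Regime~III of \citet{sharon2026}, for all endpoint
pairs and both families. Their results on Regimes~I and~II and on step counts are
separate statements, which we neither use nor reprove.

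\section{Fisher Inefficiency of Scale Products}
\label{sec:results}

A pair $p\ne q$ in $M_n$ has a log-displacement $w\in\R^n\setminus\{0\}$, given
by $w_i=\log(\eta_i^q/\eta_i^p)$. Every nonzero $w$ occurs. We first replace the
$m$-geodesic by a polygonal path and then maximize over $w$.

\subsection{Reduction to a polygonal path}

Define $\chi_w:\R\to\{0,1\}^n$ and the number $\Lambda(w)$ by
\[
\chi_w(t)_i=\mathbf 1\{t\text{ lies strictly between }0\text{ and }w_i\},
\qquad
\Lambda(w)=\int_\R\|\chi_w(t)\|\,dt .
\]
Thus $\Lambda(w)$ is the length of the polygonal path between $0$ and $w$ whose
$i$th coordinate moves at unit speed while $t$ is between $0$ and $w_i$, and
rests otherwise.

\begin{lemma}[Polygonal reduction]\label{lem:reduction}
On $M_n$, the ratio $R(p,q)$ is a function $R(w)$ of $w$ alone, independent of
$\kappa$, and
\[
R(w)\le\frac{\Lambda(w)}{\|w\|}=\lim_{\lambda\to\infty}R(\lambda w).
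\]
\end{lemma}

\paragraph{Intuition.}
After the substitution $s=1/(1+e^t)$, the speed of $\log\eta_i$ is a difference
of two values of the logistic distribution function. It is therefore the
probability that $t-Z$ lies between $0$ and $w_i$, for a logistic random variable
$Z$. The same $Z$ serves all coordinates, so the vector of speeds is
$\E\,\chi_w(t-Z)$. Stretching $w$ by $\lambda$ amounts to shrinking the noise to
$Z/\lambda$. Full proof: Appendix~\ref{apx:reduction}.

\subsection{Regime III: The exact worst case}

Let $a_j=\sqrt j-\sqrt{j-1}$ and $S_k=a_1^2+\dots+a_k^2$, with $S_0=0$.

\begin{theorem}[Exact scale-product rate]\label{thm:main}
For every $n\ge1$,
\[
R^\ast(M_n)=R^\ast(\SPD(n))=C_n:=\sqrt{S_{\lceil n/2\rceil}+S_{\lfloor n/2\rfloor}},
\]
and $\frac12\log\frac n2\le C_n^2\le\frac12\log n+\frac52$. In particular, both
worst cases are $\Theta(\sqrt{\log n})$ and unbounded in $n$.
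\end{theorem}

\paragraph{Intuition.}
When $m$ coordinates move together, the polygon has speed
$\sqrt m=a_1+\dots+a_m$. Hence the $j$th largest positive entry of $w$ costs
$a_j$ per unit of displacement. Negative entries move at other times and are
charged in the same way, starting again from $a_1$. The worst direction is the
one proportional to these costs, $(a_1,-a_1,a_2,-a_2,\dots)$. Full proof:
Appendix~\ref{apx:rate}.

\paragraph{Covariance manifold.}
$\SPD(n)$ has dimension $d=n(n+1)/2$, so the theorem gives
$(R^\ast)^2=\frac14\log d+O(1)$.

\paragraph{Gamma product.}
The means of $d$ independent Gamma variables with a common shape $\alpha$ form
$M_d$ with $\kappa=\alpha$. Here $(R^\ast)^2=\frac12\log d+O(1)$, whatever the
value of $\alpha$.

\section{Comparison with the Empirical $R$ Study}
\label{sec:empirics}

Table~\ref{tab:values} sets $C_n$ beside the largest ratios that
\citet{sharon2026} observed among random endpoint pairs. All observations lie
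below the exact value, as the theorem requires. Some gap is to be expected, since
our extremal pairs approach $C_n$ only as the length of the move tends to
infinity.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
$n$ & 2 & 4 & 8 & 16\\
\midrule
Exact supremum $C_n$ & $1.414$ & $1.531$ & $1.640$ & $1.742$\\
SPD, sampled maximum & $1.36$ & $1.39$ & $1.46$ & $1.51$\\
Gamma, sampled maximum & $1.31$ & $1.39$ & $1.40$ & $1.48$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} against the sampled maxima in Table~1 of
\citet{sharon2026}. Here $n$ is the matrix size or the number of factors.}
\label{tab:values}
\end{table}

\section{Summary}
\label{sec:summary}

On a scale product, the idealized NGD trajectory is a smoothed polygon, and its
worst-case inefficiency equals that of the polygon. Cauchy--Schwarz then gives
the upper bound, and its equality case gives the lower bound. This proves the
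$\Theta(\sqrt{\log n})$ theorem of Sharon and Kuhnle and replaces the order of
growth by an exact formula.

\appendix

\section{Standing facts}
\label{apx:facts}

We use one geometric fact, and only to pass from $M_n$ to $\SPD(n)$
\citep{skovgaard1984,bhatia2007}.

\begin{description}
\item[(F1) Covariance geometry.] For invertible $G$, the map
$\Sigma\mapsto G\Sigma G^\top$ is an isometry of $\SPD(n)$. The distance from $I$
to $\operatorname{diag}(e^{w_1},\dots,e^{w_n})$ is $\|w\|/\sqrt2$.
\end{description}

The other tools are Jensen's inequality $\|\E V\|\le\E\|V\|$, Tonelli's theorem,
bounded convergence, Fatou's lemma, Cauchy--Schwarz, and
$\log(k+1)\le\sum_{j=1}^k1/j\le1+\log k$ for $k\ge1$.

\section{Regime III: the exact scale-product rate}
\label{apx:proof}

This appendix proves Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main}.

\subsection{Reduction to a polygonal path}
\label{apx:reduction}

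\begin{lemma}[Polygonal reduction (Restated from Lemma~\ref{lem:reduction})]
On $M_n$, the ratio is a function $R(w)$ of $w$ alone, independent of $\kappa$,
and $R(w)\le\Lambda(w)/\|w\|=\lim_{\lambda\to\infty}R(\lambda w)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the identity.}
The coordinates $y_i=\log(\eta_i/\eta_i^p)$ map $M_n$ onto $\R^n$, send $p$ to
$0$ and $q$ to $w$, and turn the metric into $\kappa\sum_i dy_i^2$. So $R(p,q)$
is the Euclidean length of the $m$-geodesic in these coordinates, divided by
$\|w\|$.

Let $Z$ be a random variable with distribution function $F(t)=e^t/(1+e^t)$.
Parametrize the $m$-geodesic by $s=1/(1+e^t)$, $t\in\R$. Then
\[
y_i(t)=\log(1-s+se^{w_i})=\log\frac{e^t+e^{w_i}}{e^t+1},
\qquad
y_i'(t)=F(t-w_i)-F(t).
\]
Hence $|y_i'(t)|$ is the probability that $Z$ lies between $t-w_i$ and $t$, which
is $\E\,\chi_w(t-Z)_i$. The length is therefore
$\int_\R\|\E\,\chi_w(t-Z)\|\,dt$. Apply this to $\lambda w$ with $\lambda>0$,
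substitute $\lambda t$ for $t$, and use $\chi_{\lambda w}(u)=\chi_w(u/\lambda)$:
\begin{equation}\label{eq:identity}
\|w\|\,R(\lambda w)=\int_\R\bigl\|\E\,\chi_w(t-Z/\lambda)\bigr\|\,dt .
\end{equation}

\emph{Step 2: removing the average.}
By Jensen and Tonelli, the right side of \eqref{eq:identity} is at most
\[
\E\int_\R\|\chi_w(t-Z/\lambda)\|\,dt=\Lambda(w)
\]
for every $\lambda>0$, and in particular for $\lambda=1$. Conversely, $\chi_w$ is
constant near each $t\notin\{0,w_1,\dots,w_n\}$. At such $t$, bounded convergence
gives $\E\,\chi_w(t-Z/\lambda)\to\chi_w(t)$ as $\lambda\to\infty$. By Fatou, the
lower limit of \eqref{eq:identity} is at least $\Lambda(w)$.
\end{proof}

\subsection{The rate theorem}
\label{apx:rate}

\begin{theorem}[Exact scale-product rate (Restated from Theorem~\ref{thm:main})]
For every $n\ge1$, $R^\ast(M_n)=R^\ast(\SPD(n))=C_n$, and
$\frac12\log\frac n2\le C_n^2\le\frac12\log n+\frac52$.
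\end{theorem}

\begin{proof}
\emph{Scale products.}
By Lemma~\ref{lem:reduction}, $R^\ast(M_n)=\sup_{w\ne0}\Lambda(w)/\|w\|$. Let
$x_1\ge\dots\ge x_k$ be the positive entries of $w$, and let
$z_1\ge\dots\ge z_l$ be the absolute values of its negative entries. If $t>0$ and
exactly $m$ of the $x_j$ exceed $t$, then
\[
\|\chi_w(t)\|=\sqrt m=a_1+\dots+a_m=\sum_{j=1}^k a_j\mathbf 1\{t<x_j\}.
\]
The case $t<0$ is symmetric. Integrating and applying Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Lambda(w)=\sum_{j=1}^k a_jx_j+\sum_{j=1}^l a_jz_j
\le\sqrt{S_k+S_l}\,\|w\|\le C_n\|w\|.
\end{equation}
For the last step, note that $a_j=1/(\sqrt j+\sqrt{j-1})$ is decreasing. The sum
$S_k+S_l$ takes at most $n$ terms from the nonincreasing list
$a_1^2,a_1^2,a_2^2,a_2^2,\dots$, while $C_n^2$ takes the first $n$. If $w$
consists of the first $n$ terms of $a_1,-a_1,a_2,-a_2,\dots$, then
$\Lambda(w)=\|w\|^2=C_n^2$. Hence $R^\ast(M_n)=C_n$.

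\emph{Growth.}
We have $a_j^2\ge\frac1{4j}$ for $j\ge1$ and $a_j^2\le\frac1{4(j-1)}$ for
$j\ge2$. Thus
\[
\tfrac14\log(k+1)\le S_k\le\tfrac54+\tfrac14\log n\qquad(0\le k\le n).
\]
Adding the cases $k=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$ gives the bounds
on $C_n^2$.

\emph{Covariances.}
By the spectral theorem, a congruence sends any two distinct covariances to $I$
and $\operatorname{diag}(e^{w_i})$ for some $w\ne0$, and every such $w$ occurs. A
congruence is linear and, by (F1), an isometry, so it preserves $R$. The segment
from $I$ to $\operatorname{diag}(e^{w_i})$ lies in the diagonal matrices, which
form $M_n$ with $\kappa=\frac12$. By (F1), its endpoints are the same distance
$\|w\|/\sqrt2$ apart in $\SPD(n)$ as in $M_n$. The ratio is therefore $R(w)$, and
$R^\ast(\SPD(n))=R^\ast(M_n)$.
\end{proof}

\begin{remark}[identical factors are needed]
If factor $i$ has its own constant $\kappa_i$, the proof of
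Lemma~\ref{lem:reduction} applies unchanged with the norm
$\|v\|_\kappa=(\sum_i\kappa_iv_i^2)^{1/2}$. Take $B>1$, $\kappa_i=B^{2i}$ and
$w_i=B^{-i}$. Then $\|w\|_\kappa=\sqrt n$, while $\|\chi_w(t)\|_\kappa\ge B^i$ on
$(B^{-i-1},B^{-i})$, so $\Lambda(w)\ge n(1-1/B)$. Gamma products with unequal
shapes can thus have $R^\ast\ge(1-1/B)\sqrt n$.
\end{remark}

\section{Related Work}
\label{apx:related}

The polygonal path, logistic smoothing and the weights $a_j$ all have earlier
histories, which we record here.

\paragraph{Natural gradient and path dilation.}
The question and the $\Theta(\sqrt{\log n})$ theorem are due to
\citet{sharon2026}. We follow them in using logarithmic coordinates and in
diagonalizing covariances by congruence. Their substitution $s=e^{-t}$ is a
one-sided precursor of ours. The logistic version treats both endpoints alike and
makes \eqref{eq:identity} exact. The description of the gradient flow comes from
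\citet{fujiwara1995}, and \citet{nesterov2002} studied length-to-distance ratios
of curves in Hessian metrics.

\paragraph{Tropical segments and logistic smoothing.}
Our polygon, $t\mapsto(\max(t,w_i)-\max(t,0))_i$, is the tropical line segment
between $0$ and $w$ \citep{develin2004}. It is well known that logarithmic images
of ordinary segments approach tropical ones at large scale.
\citet{allamigeon2018} use this to prove lower bounds for interior-point methods,
and it is the idea behind our limit $\lambda\to\infty$. Coordinate by coordinate,
Step~1 of Appendix~\ref{apx:reduction} is the derivative of the standard formula
$\log(1+e^x)=\E\max(x+Z,0)$ for logistic $Z$.

\paragraph{Sorted norms.}
For $w\ge0$, $\Lambda(w)$ is the Lorentz $\ell^{2,1}$ norm up to normalization,
and its $\sqrt{\log n}$ gap from the Euclidean norm is classical. The weights
$a_j$ and the constant $\sqrt{S_n}$ appear in the optimal approximation of the
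Euclidean norm by sorted linear forms, due to \citet{barni2000}; see also
\citet[Section~2.3]{celebi2011}. Inequality~\eqref{eq:cs} is a version of that
comparison with the two signs sorted separately.

\medskip
What we add is the link between these ingredients and the Fisher length of the
mixture geodesic, together with the short proof and the exact value of $R^\ast$
that follow from it.

\end{document}
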